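# Solution space heterogeneity of random K-XORSAT and K-SAT as seen by more than two replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution space of a random constraint satisfaction problem is called heterogeneous when the entropy of solution pairs is a non-concave function of their overlap. We ask where this transition moves when pairs are replaced by $r$-tuples, and the overlap by the overlap matrix. For random $K$-XORSAT and $K$-SAT, with any fixed $K\ge3$ and any constraint density $\alpha$ below the satisfiability threshold, we prove that the entropy is non-concave for some finite $r$ if and only if $\alpha$ exceeds the percolation threshold $1/[K(K-1)]$. For XORSAT with odd $K$ this threshold is attained with $2K-1$ replicas. For SAT no fixed number of replicas attains it. We also prove that the set of overlap matrices of $K$-SAT first loses convexity at the satisfiability threshold of $K$-XORSAT. Below that density, SAT solutions approximate every overlap matrix of any fixed number of spin configurations. Between that density and the SAT threshold, the set has a gap for some finite $r$.

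## 1. Introduction

As the constraint density $\alpha$ of a random constraint satisfaction problem grows, its solution space changes shape several times. The best known change is the clustering transition [1]. Zhou [2] and Zhou and Wang [3] found an earlier one by the cavity method. At a density $\alpha_{cm}$, the entropy $s(q)$ of solution pairs with overlap $q$ stops being concave, and two coupled copies of the system acquire a first-order transition of the Franz–Parisi type [4]. They obtained $\alpha_{cm}\simeq0.618$ for 3-XORSAT and $\alpha_{cm}\simeq3.75$ for 3-SAT. They interpreted this point as the birth of solution communities, the precursors of clusters.

This criterion looks at two solutions at a time. Is the resulting threshold a property of the solution space, or of the decision to look at pairs? Do larger groups of solutions reveal non-concavity earlier, and how much earlier? When does the set of their possible overlaps first develop a hole?

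We answer these questions for both models of [3] and every fixed $K\ge3$, using only the pairwise overlaps of $r$ solutions. Below the satisfiability threshold, the entropy is non-concave for some $r$ exactly when the constraint hypergraph has a giant component (Theorems 1 and 2). For 3-XORSAT, five replicas already have their transition at $\alpha=1/6$. For $K$-SAT there are infinitely many distinct transition points, which accumulate at the percolation threshold. Holes in the set of overlap matrices of $K$-SAT appear later, exactly at the satisfiability threshold of $K$-XORSAT (Theorem 3).

The closest rigorous work concerns forbidden overlaps. Forbidden distances between two $K$-SAT solutions were established for $K\ge8$ in [5, 6]. Gamarnik and Sudan [7], for the not-all-equal variant, and Bresler and Huang [8] used forbidden patterns of several solutions to prove algorithmic lower bounds. Kızıldağ [9] found the sharp threshold for equidistant tuples when $K$ grows with the system size. All these patterns become forbidden at densities exponentially large in $K$. The threshold of Theorem 3 covers all overlap matrices, is exact for each fixed $K$, and is less than one. On the physics side, coupled copies are studied in [10], and the entropy of equidistant tuples in the perceptron in [11]. We know of no earlier determination of a concavity threshold for general overlap matrices in these models.

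Section 2 treats XORSAT and develops the tools shared by both models. Section 3 treats SAT, and section 4 discusses what remains open. Three technical lemmas are proved in the appendices.

## 2. The random K-XORSAT problem

There are $N$ vertices with spins $\sigma_i=\pm1$, and $M=\lfloor\alpha N\rfloor$ independent constraints. Constraint $a$ involves a uniformly random set $\partial a$ of $K\ge3$ vertices. The energy is

$$E(\sigma)=\sum_{a=1}^M\frac{1-J_a\prod_{i\in\partial a}\sigma_i}{2},$$

with independent uniform signs $J_a$. The solution space $\mathcal S$ consists of the configurations of zero energy.

We write "whp" for "with probability tending to one as $N\to\infty$". Constants never depend on $N$, and $H$ is the binary entropy in nats. Two vertices are adjacent if they share a constraint. Put

$$\alpha_p=\frac1{K(K-1)}.$$

We use three standard facts.

**(F1)** The hypergraph converges locally in probability to the tree in which each vertex has a Poisson$(K\alpha)$ number of child constraints. The mean degree converges too. Hence for each $\varepsilon>0$ there is $\beta>0$ such that whp every set of at most $\beta N$ vertices meets at most $\varepsilon N$ constraints.

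**(F2)** The largest component $G$ has whp $(g(\alpha)+o(1))N$ vertices [12]. Here $g$ is the survival probability of the tree. It is continuous, and positive exactly for $\alpha>\alpha_p$. With (F1), it follows that for each $\varepsilon>0$ there is $\ell$ such that whp at most $\varepsilon N$ vertices outside $G$ lie in components larger than $\ell$.

**(F3)** XORSAT has a satisfiability threshold $\alpha_x=\alpha_x(K)\in(0.9,1)$, with $\alpha_x(3)\simeq0.918$ [13]. For $\alpha<\alpha_x$ the rows of the constraint–vertex incidence matrix are whp independent modulo 2. For $\alpha>\alpha_x$ there is $c>0$ such that the 2-core has whp at least $cN$ more constraints than vertices.

Appendix A proves two further properties of the hypergraph. For a vertex set $P$ let

$$\omega(P)=\sum_a\big(|\partial a\cap P|-1\big)_+ .$$

A constraint is *cut* by a set $U$ if it has vertices both inside and outside $U$.

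**Lemma 1.** *Given $\bar\alpha,\varepsilon>0$, there is $\kappa>0$ such that for each $\alpha\le\bar\alpha$, whp $\omega(P)\le(1+\varepsilon)|P|$ for all $P$ with $|P|\le\kappa N$.*

**Lemma 2.** *Given $\alpha>\alpha_p$ and $\eta>0$, there is $c>0$ such that whp every $U\subset G$ with $|U|,|G\setminus U|\ge\eta N$ cuts at least $cN$ constraints.*

### 2.1. The entropy of r solutions and its concavity

The definitions in this section, and all statements that do not name a model, apply to both XORSAT and SAT.

An $r$-tuple $(\sigma^1,\dots,\sigma^r)\in\mathcal S^r$ has at vertex $i$ the *column* $\tau_i=(\sigma_i^1,\dots,\sigma_i^r)$. Its overlap matrix is

$$Q=\frac1N\sum_i\tau_i\tau_i^{\mathsf T}.$$

Let $\mathcal N_r(Q,\delta)$ count the tuples of solutions whose overlap matrix is within $\delta$ of $Q$ in every entry. Let $\mathcal Q_r$ be the set of matrices that occur. On this set define $s_r(Q)=N^{-1}\ln\mathcal N_r(Q,0)$, and let $\hat s_r$ be its concave envelope on the convex hull $\operatorname{conv}\mathcal Q_r$.

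To express non-concavity at the macroscopic scale without assuming that limits exist, consider the event

$$\frac1N\ln\mathcal N_r(Q,\delta)<\hat s_r(Q)-\delta\quad\text{for some }Q\in\operatorname{conv}\mathcal Q_r .\tag{1}$$

At a density below the satisfiability threshold, we say that the model

- is *$r$-heterogeneous* if, for some $\delta>0$, (1) holds whp;
- is *$r$-homogeneous* if, for every $\delta>0$, (1) fails whp;
- has an *$r$-gap* if, for some $\delta>0$, whp there is $Q\in\operatorname{conv}\mathcal Q_r$ with $\mathcal N_r(Q,\delta)=0$.

A gap implies heterogeneity. For $r=2$, heterogeneity is the criterion of [3], applied to the whole range of overlaps. Define

$$\alpha_{cm}^{(r)}=\inf\{\alpha:\text{the model is $r$-heterogeneous}\}.$$

This sequence is non-increasing. Indeed, duplicating the last replica is a linear map $Q\mapsto Q'$ with $\hat s_{r+1}(Q')\ge\hat s_r(Q)$ and $\mathcal N_{r+1}(Q',\delta')\le\mathcal N_r(Q,\delta')e^{NH(\delta'/2)}$. So (1) passes from $r$ to $r+1$, with a smaller $\delta$.

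**Theorem 1.** *Consider random $K$-XORSAT with $K\ge3$.*

1. *For $\alpha\le\alpha_p$ it is $r$-homogeneous for every $r$.*
2. *For $\alpha_p<\alpha<\alpha_x$ it is $r$-heterogeneous for some $r=r(K,\alpha)$.*
3. *If $K$ is odd, there is $\alpha_1>\alpha_p$ such that it is $(2K-1)$-heterogeneous for all $\alpha\in(\alpha_p,\alpha_1)$.*

As in [3], we study concavity by coupling the replicas. A *quadratic* is a function $f(\tau)=\sum_{u,v}x_{uv}\tau^u\tau^v$ of one column. Constants are included through the diagonal terms. The sum $\sum_if(\tau_i)$ is a linear function of $Q$. Let $\mu_f$ be the probability measure on $\mathcal S^r$ with weights $\exp\sum_if(\tau_i)$. Different components of the hypergraph are independent under $\mu_f$.

**Lemma 3.** *If $\sup_f\max_{u,v}\operatorname{Var}_{\mu_f}(Q_{uv})\to0$ in probability, the model is $r$-homogeneous.*

*Proof.* Fix $\delta\in(0,1)$ and $Q\in\operatorname{conv}\mathcal Q_r$. By the definition of $\hat s_r$, some mixture of uniform measures on overlap classes has mean overlap $Q$ and entropy at least $N\hat s_r(Q)$. Mix in the uniform measure on $\mathcal S^r$ with weight $\delta/4$. This does not lower the entropy. It moves the mean by at most $\delta/2$, into the relative interior of $\operatorname{conv}\mathcal Q_r$.

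The measure of maximal entropy with this new mean is some $\mu_f$. By Chebyshev's inequality it gives mass $1-o(1)$ to the tuples counted by $\mathcal N_r(Q,\delta)$. Therefore

$$N\hat s_r(Q)\le\ln2+\ln\mathcal N_r(Q,\delta)+o(N),$$

uniformly in $Q$. ∎

For $\alpha\le\alpha_p$ all components have size $o(N)$, so the variances tend to zero uniformly in $f$. This proves part 1 of Theorem 1, and the same statement for SAT.

In the other direction, it is enough to break a symmetry between the replicas on the giant component.

**Lemma 4.** *Let $\alpha>\alpha_p$. Let $\pi$ be a permutation of the $r$ replicas, $f$ a quadratic invariant under $\pi$, and $m_1,\dots,m_n$ quadratics that change sign under $\pi$. Suppose that for some $\eta,c>0$, whp*

$$\mu_f\Big(\Big|\sum_{i\in G}m_k(\tau_i)\Big|\le\eta N\text{ for all }k\Big)\le e^{-cN}.\tag{2}$$

*Then the model is $r$-heterogeneous.*

*Proof.* By symmetry, the contribution of each component to $\sum_im_k(\tau_i)$ has mean zero. By (F2), for large $\ell$ the components outside $G$ of size above $\ell$ contribute at most $\eta N/4$ in absolute value. By Hoeffding's inequality the same holds for the smaller components, except with exponentially small probability. Thus, for some $c'>0$,

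$$\mu_f\Big(\Big|\sum_{i=1}^Nm_k(\tau_i)\Big|\le\eta N/2\text{ for all }k\Big)\le e^{-c'N}.\tag{3}$$

Let $Q$ be the most probable overlap matrix under $\mu_f$. Its probability is at least $(N+1)^{-r^2}$. The permuted matrix $Q^\pi$ has the same entropy, so the midpoint $\bar Q=(Q+Q^\pi)/2$ satisfies $\hat s_r(\bar Q)\ge s_r(Q)$.

For small $\delta$, every tuple within $\delta$ of $\bar Q$ belongs to the event in (3). Its weight is within a factor $e^{O(\delta N)}$ of the weight of a tuple at $Q$. Hence

$$\mathcal N_r(\bar Q,\delta)\le\mathcal N_r(Q,0)\,(N+1)^{r^2}e^{-c'N+O(\delta N)},$$

which gives (1). ∎

### 2.2. Local rearrangements and crossovers

Let $B_t(a)$ be the set of vertices within distance $t$ of $\partial a$. A constraint $a$ is *$t$-flexible* in a solution $\sigma$ if every assignment of $\partial a$ satisfying $a$ extends to a solution that agrees with $\sigma$ outside $B_t(a)$. The model is *flexible* if for each $\varepsilon>0$ there is $t$ such that whp, in every solution, all but $\varepsilon N$ constraints are $t$-flexible.

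We verify flexibility through the usual rearrangements on trees [14]. A constraint *blocks* a vertex if flipping that spin alone violates it. For $i\in\partial a$ and $t\ge1$, call $(i,a)$ *$t$-loose* if every constraint $b\ne a$ that blocks $i$ contains a vertex $j\ne i$ such that $(j,b)$ is $(t-1)$-loose. No pair is 0-loose.

Suppose that the constraints meeting $B_t(a)$ form a tree and that all pairs $(i,a)$ are $t$-loose. Then $a$ is $t$-flexible. To see this, flip the required spins of $\partial a$, then the indicated vertex $j$ in each blocking constraint, and continue outwards. Every constraint other than $a$ receives no flip, or one flip that it does not block, or a blocked flip together with one more. In both models it remains satisfied.

**Lemma 5.** *XORSAT is flexible for $\alpha\le2/K$.*

*Proof.* Every constraint blocks all its vertices, whatever the solution. On the limiting tree, the probability $y_t$ that a pair is not $t$-loose satisfies $y_0=1$ and

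$$y_t=1-\exp(-K\alpha y_{t-1}^{K-1})\le1-\exp(-2y_{t-1}^2).$$

For $0<y\le1$ we have $-\ln(1-y)\ge y+y^2/2+y^3/3+y^4/4>2y^2$. So $y_t\to0$, and (F1) completes the proof. ∎

The *crossover* of $\sigma$ and $\sigma'$ along $U$ is the configuration equal to $\sigma$ on $U$ and to $\sigma'$ elsewhere.

Every constraint cut by $U$ has two satisfying assignments whose crossover violates it. For XORSAT, let them differ in one vertex on each side. For SAT, let $\sigma$ satisfy the constraint only outside $U$, and $\sigma'$ only inside $U$.

**Lemma 6.** *Suppose the model is flexible. For each $\gamma>0$ there is $c>0$ such that whp the following holds. For every $U$ and every set $\mathcal A$ of at least $\gamma N$ constraints cut by $U$, the crossover of two independent uniform solutions satisfies all of $\mathcal A$ with probability at most $e^{-cN}$.*

*Proof.* Choose $t$ for $\varepsilon=\gamma/8$. By (F1) there is $b$ such that whp, for all but $\gamma N/4$ constraints $a$, the set $B_{2t+1}(a)$ meets at most $b$ constraints. Remove the exceptions from $\mathcal A$. Colour the rest greedily with $b$ colours, so that no constraint meets both $B_t(a)$ and $B_t(a')$ when $a\neq a'$ have the same colour.

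For any two solutions, at least $\gamma N/2$ coloured constraints are $t$-flexible in both. At least $\gamma N/(2b)$ of these share a colour.

Fix a colour and condition on both solutions outside its balls $B_t(a)$. The restrictions to the different balls are then independent, and uniform over their admissible values. Call $a$ *exposed* if some admissible pair of restrictions to $B_t(a)$ has a crossover violating $a$. This property depends only on the conditioning, and it holds whenever $a$ is flexible in both solutions.

Exposed constraints are violated independently, each with probability at least $4^{-Kb}$. Summing over the colours bounds the required probability by $b(1-4^{-Kb})^{\gamma N/(2b)}$. ∎

### 2.3. Symmetry breaking in a square array of replicas

The next observation lets pairwise couplings force each vertex to choose a direction in an array of replicas.

**Lemma 7.** *Index the replicas by $u\in\{1,\dots,L\}^d$. There is a quadratic $p$, invariant under permutations of the $d$ coordinates, that vanishes if $\tau^u$ depends on at most one coordinate of $u$, and is at least 1 otherwise.*

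*Proof.* Consider the squared Euclidean distance from $\tau$ to the linear space of arrays $\sum_jh_j(u_j)$. If two of the $h_j$ are non-constant, their sum takes at least three values. So a $\pm1$ array lies in this space exactly when it depends on at most one coordinate. Take $p$ to be a large multiple of the squared distance. ∎

We call a vertex a *defect* if $p(\tau_i)\ne0$.

**Proposition 8.** *A flexible model with $\alpha>\alpha_p$ is $r$-heterogeneous for some $r$.*

*Proof.* Let $Z$ be the number of solutions on $G$. Apply Lemmas 2 and 6 to a set containing half of $G$. Two solutions that agree on $G$ have a valid crossover along this set, so $1/Z\le e^{-c_0N}$ for some $c_0>0$.

Choose the remaining constants in the following order.

- Take $0<\eta<1/10$ with $H(5\eta)\le c_0/2$.
- Take $\gamma$ so that Lemma 2 gives $2\gamma N$ cut constraints for this $\eta$.
- Take $c\le c_0/2$ as in Lemma 6, and an integer $n\ge3/c$. Put $L=2n$ and $r=L^2$.
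- Take $\beta\le\min(\eta,1/r)$ so that any $\beta N$ vertices meet at most $\gamma N$ constraints.

Index the replicas by pairs $(u,v)$, and let $\pi$ be transposition. Put $f=-(r+1)p/\beta$, with $p$ from Lemma 7 for $d=2$. For $k\le n$ put

$$m_k(\tau)=\tfrac12\tau^{uu}(\tau^{uv}-\tau^{vu}),\qquad u=2k-1,\quad v=2k .$$

Then $|m_k|\le1$. If the column depends only on the first index, $m_k$ is the indicator of $\tau^{uu}\ne\tau^{vv}$. If it depends only on the second index, $m_k$ is minus that indicator.

We verify (2), working on $G$ alone. The tuples $\sigma^{uv}=\sigma^u$ have weight one, so the partition function is at least $Z^L$. The tuples with more than $\beta N$ defects have total weight at most $2^{rN}e^{-(r+1)N}\le e^{-N}$.

Now take a tuple in the event (2) whose defect set $D$ has size at most $\beta N$. Let $U$ be the set of vertices whose columns depend only on the first index, including constant columns. Let $U'=G\setminus(U\cup D)$. The tuple is determined by $U$, $D$, the columns on $D$, and the $L$ diagonal replicas. The first three have at most $3^N2^{r\beta N}\le6^N$ possible values. Fix them. We claim that each of the $n$ pairs $(\sigma^{uu},\sigma^{vv})$ then has at most $Z^2e^{-cN}$ possible values.

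Suppose first that $|U|,|G\setminus U|\ge\eta N$. Then at least $\gamma N$ constraints cut by $U$ avoid $D$. On these constraints the solution $\sigma^{uv}$ coincides with the crossover of $\sigma^{uu}$ and $\sigma^{vv}$. Lemma 6 gives the claim.

Otherwise $U$ or $U'$ has fewer than $\eta N$ vertices. By the condition in (2), the numbers of disagreements between $\sigma^{uu}$ and $\sigma^{vv}$ on $U$ and on $U'$ differ by at most $2\eta N$. The total distance, including $D$, is therefore at most $5\eta N$. There are at most $Ze^{NH(5\eta)}\le Z^2e^{-cN}$ such pairs, which proves the claim.

All weights are at most one. So the probability in (2) is at most $e^{-N}+6^Ne^{-cnN}\le2e^{-N}$, and Lemma 4 applies. ∎

### 2.4. Gaps at higher densities

At higher densities solutions may contain frozen spins, and we need an argument that does not use flexibility. Call the model *spread* if for each $\theta>0$ there are real numbers $w_1,\dots,w_L$ with sum one such that whp some solutions $\sigma^1,\dots,\sigma^L$ satisfy

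$$\Big\|\sum_lw_l\sigma^l\Big\|_2^2\le\theta N.\tag{4}$$

Negative weights are allowed. In a spread model without gaps, almost all vertices can be divided into small parts that vary independently.

**Proposition 9.** *Suppose the model is spread, and let $\theta,\kappa>0$. There are $L,d$ and $\delta>0$ such that, with $r=L^d$, whp one of the following holds.*

*(a) Some $Q\in\operatorname{conv}\mathcal Q_r$ has $\mathcal N_r(Q,\delta)=0$.*

*(b) There are solutions $\rho^u$, $u\in\{1,\dots,L\}^d$, and a partition $X,P_1,\dots,P_d$ of the vertices with $|X|\le\theta N$ and $|P_j|\le\kappa N$, such that for $i\in P_j$ the spin $\rho^u_i$ is a non-constant function of $u_j$ alone.*

*Proof.* Take weights and solutions satisfying (4) with $\theta/3$, and take $d\ge2L/\kappa$. For each $j\le d$ form the tuple $(\sigma^{u_j})_u$, with overlap matrix $Q^j$. If (a) fails, some tuple $(\rho^u)$ of solutions has overlap matrix within $\delta$ of $d^{-1}\sum_jQ^j$.

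The vertex average of any fixed quadratic on $(\rho^u)$ then equals the mean of its vertex averages on these $d$ tuples, up to $O(\delta)$. We use this for three non-negative quadratics.

First, $p$ vanishes on all $d$ tuples. So $(\rho^u)$ has $O(\delta N)$ defects.

Second, $(\sum_lw_l\tau^{(l,\dots,l)})^2$ equals one on constant columns. So there are at most $(\theta/3+O(\delta))N$ constant columns.

Let $X$ consist of these two kinds of vertices, and let $P_j$ consist of the remaining vertices whose columns depend on $u_j$. Third, count the replicas on the $j$th axis through $(1,\dots,1)$ whose spin differs from $\tau^{(1,\dots,1)}$. This count is a quadratic, it is at most $L$, and it is at least one on $P_j$. It vanishes on all the $d$ tuples except the $j$th. So $|P_j|\le(L/d+O(\delta))N$.

A small enough $\delta$ gives (b). ∎

**Corollary 10.** *For $2/K<\alpha<\alpha_x$, XORSAT has an $r$-gap for some $r$.*

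*Proof.* Let $bN$ vertices have the same spin in all solutions. One more random constraint destroys all solutions with probability at least $\frac12\binom{bN}K/\binom NK$. Since $\alpha<\alpha_x$, this forces $b\to0$ in probability. The other spins are unbiased, because $\mathcal S$ is an affine space. The mean of $L$ independent uniform solutions therefore has expected squared norm at most $(b+1/L)N$. So the model is spread.

Fix $\varepsilon>0$ with $(\alpha-\varepsilon)K/2>1+\varepsilon$. Choose $\theta$ from (F1) and $\kappa$ from Lemma 1, and suppose that (b) holds. A constraint avoiding $X$ cannot meet $P_j$ in exactly one vertex, since varying $u_j$ would then change its parity. It therefore contributes at least $K/2$ to $\sum_j\omega(P_j)$. This gives $(M-\varepsilon N)K/2\le(1+\varepsilon)N$, a contradiction. ∎

### 2.5. A bounded number of replicas for odd K

We now prove part 3 of Theorem 1. Label the $r=2K-1$ replicas by $0$, by $1,\dots,K-1$ and by $1',\dots,(K-1)'$. Let $\pi$ exchange primed and unprimed labels. Encode a column by $\tau^0$ and the set $Y=\{u:\tau^u\ne\tau^0\}$. A tuple consists of solutions exactly when $\sigma^0\in\mathcal S$ and the sets $Y_i$ sum to zero modulo 2 in each constraint.

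Consider the family of $K$ sets

$$\mathcal Y=\big\{\{1\},\{1,2\},\{2,3\},\dots,\{K-2,K-1\},\{K-1\}\big\},$$

and its primed copy $\mathcal Y'$. The only non-trivial linear relation in $\mathcal Y$ is that all $K$ members sum to zero.

Suppose that $K$ members of $\mathcal Y\cup\mathcal Y'$, with repetitions allowed, sum to zero. The primed and unprimed members then sum to zero separately. One of these two groups has odd size, so it must contain all $K$ members of its family. The other group is empty. Thus a constraint whose sets all lie in $\mathcal Y\cup\mathcal Y'$ uses only one of the two families.

Pairwise couplings can select these families. Every polynomial of degree at most two in the indicators $y_u=(1-\tau^0\tau^u)/2$ is a quadratic. Let $p_0$ be the multilinear such polynomial which, on sets of size at most two, equals 0 on $\mathcal Y\cup\mathcal Y'$ and 1 elsewhere. Put

$$p=p_0+C\sum_{\substack{\{u,v\}\notin\mathcal Y\cup\mathcal Y'\\u\ne v}}y_uy_v .$$

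Every set of size at least three contains a pair from this sum. So for large $C$ the $\pi$-invariant quadratic $p$ vanishes on $\mathcal Y\cup\mathcal Y'$ and is at least one elsewhere. We again call vertices with $p\ne0$ defects.

Next we show that a tuple without defects exists. Take $\kappa$ from Lemma 1 with $\bar\alpha=1$ and $\varepsilon=1/7$. Choose $\alpha_1\in(\alpha_p,\alpha_x)$ with $g(\alpha_1)<\kappa$, and let $\alpha\in(\alpha_p,\alpha_1)$. It suffices to colour the vertices with the $K$ members of $\mathcal Y$ so that adjacent vertices differ.

If this is impossible, some component contains a non-empty set $P$ in which every vertex has at least $K$ neighbours. Each $i\in P$ then lies in at least two constraints with $|\partial a\cap P|\ge2$. If there are exactly two, one of them has $|\partial a\cap P|\ge3$. Hence

$$\omega(P)=\sum_{i\in P}\sum_{a:\,i\in\partial a}\Big(1-\frac1{|\partial a\cap P|}\Big)\ge\frac76|P| .$$

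Since $|P|\le|G|\le\kappa N$, this contradicts Lemma 1.

Finally, let $m=\sum_{u=1}^{K-1}(y_u-y_{u'})$. It is at least 1 on $\mathcal Y$, at most $-1$ on $\mathcal Y'$, and bounded by $K-1$ in absolute value. Put $\eta=g(\alpha)/(4K)$. Choose $\beta\le\eta$ so that $\beta N$ vertices meet fewer constraints than the number $cN$ in Lemma 2, and put $f=-(r+1)p/\beta$. The partition function is at least one, so the probability of more than $\beta N$ defects is at most $e^{-N}$.

Every constraint cut by the set of $\mathcal Y$-vertices contains a defect. If there are at most $\beta N$ defects, Lemma 2 therefore shows that one of the two families occupies fewer than $\eta N$ vertices of $G$. Then

$$\Big|\sum_{i\in G}m(\tau_i)\Big|\ge|G|-2K\eta N>\eta N .$$

So (2) holds, and Lemma 4 proves part 3. ∎

### 2.6. Summary of the XORSAT results

Part 2 of Theorem 1 follows from Lemma 5 and Proposition 8 when $\alpha\le2/K$, and from Corollary 10 otherwise. The theorem is now proved. For every $K\ge3$ the points $\alpha_{cm}^{(r)}$ converge to $\alpha_p$, and for odd $K$ they equal $\alpha_p$ from $r=2K-1$ onwards.

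## 3. The random K-SAT problem

The hypergraph is as before. The energy is now

$$E(\sigma)=\sum_{a=1}^M\prod_{i\in\partial a}\frac{1-J_a^i\sigma_i}2,$$

with independent uniform signs $J_a^i$. The literal of $i$ in $a$ is true if $\sigma_i=J_a^i$. A satisfied constraint blocks a vertex exactly when that vertex supplies its only true literal.

Let $\alpha_s=\alpha_s(K)>1$ be the satisfiability threshold, which is now known to exist for every $K$ [15]. We use only that instances are whp satisfiable below it.

**Theorem 2.** *Consider random $K$-SAT with $K\ge3$.*

1. *For every $r$ it is $r$-homogeneous when $\alpha\le\alpha_p\big(1+16^{-r}/(450K^2)\big)$.*
2. *For $\alpha_p<\alpha<\alpha_s$ it is $r$-heterogeneous for some $r=r(K,\alpha)$.*

The overlap matrix of any $r$ spin configurations lies in the polytope

$$\mathcal C_r=\operatorname{conv}\{\tau\tau^{\mathsf T}:\tau\in\{\pm1\}^r\}.$$

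**Theorem 3.** *Consider random $K$-SAT with $K\ge3$, and let $\alpha_x$ be the satisfiability threshold of $K$-XORSAT.*

1. *If $\alpha<\alpha_x$, then for each fixed $r$ and $\delta>0$, whp $\mathcal N_r(Q,\delta)>0$ for all $Q\in\mathcal C_r$. In particular there is no $r$-gap for any $r$.*
2. *If $\alpha_x<\alpha<\alpha_s$, there is an $r$-gap for some $r=r(K,\alpha)$.*

### 3.1. Homogeneity for a fixed number of replicas

We prove part 1 of Theorem 2 by a variant of disagreement percolation [16]. By section 2.1 we may assume that $\lambda=\alpha/\alpha_p$ lies in $[1,2]$.

A *link* is a pair of constraints $a,b$ that share a vertex $o$ of degree two, where each constraint also contains one vertex of degree three and $K-2$ vertices of degree one. The vertices of degree three are its *ends*, and the other vertices form its *interior*. Different links share no constraint and no interior vertex.

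In each link choose vertices $i\in\partial a$ and $i'\in\partial b$ of degree one. A tuple *seals* the link if

$$J_a^i\tau_i=-J_a^o\tau_o,\qquad J_b^{i'}\tau_{i'}=-J_b^o\tau_o .$$

Both constraints are then satisfied in every replica, whatever the columns at the ends.

Under $\mu_f$ the columns are independent samples from the even distribution $\nu\propto e^f$, conditioned on all replicas being solutions. Given all columns outside the interior of a link, it is therefore sealed with probability at least $\sum_\tau\nu(\tau)^3\ge4^{-r}$.

Take two independent samples from $\mu_f$, and detach from its ends every link that both samples seal. The set of detached links stochastically dominates an independent selection with probability $16^{-r}$, for every $f$.

Exchanging the two samples on one component of the resulting hypergraph preserves the joint weight, the satisfaction of all constraints, and the set of detached links. Let $h_i=\sigma_i^u\sigma_i^v$, and let primes denote the second sample. The exchange on the component of $i$ reverses the sign of $(h_i-h_i')(h_j-h_j')$, unless $j$ lies in that component. Consequently

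$$|\operatorname{Cov}_{\mu_f}(h_i,h_j)|=\tfrac12\big|\mathbb E(h_i-h_i')(h_j-h_j')\big|\le2\,\mathbb P(i\text{ is connected to }j).$$

By Lemma 3 and (F1), it now suffices to show that independent detachment leaves the root of the limiting tree in a finite component almost surely.

The expected number of paths from the root through $3\ell+1$ constraints is $\lambda^{3\ell+1}$. Along such a path the vertices carry independent Poisson$(K\alpha)$ numbers of further constraints. For $k=1,\dots,\ell$, the constraints in positions $3k-1$ and $3k$ therefore form links independently, each with probability

$$(K\alpha)^2e^{-(2K-1)K\alpha}\ge e^{-5}K^{-2}.$$

Put $y=16^{-r}e^{-5}K^{-2}$. The expected number of surviving paths is at most $\lambda[\lambda^3(1-y)]^\ell$. Since $3e^5<450$, the hypothesis gives $\lambda\le1+y/3$. Hence $\lambda^3(1-y)<1$, and the expectation tends to zero. ∎

### 3.2. Flexibility at low densities

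The following proof combines the whitening process [17] with a first moment bound on frozen sets, in the spirit of [6].

**Lemma 11.** *SAT is flexible for $\alpha\le1$.*

*Proof.* Given a solution, let $W_0$ be the set of all vertices. Let $W_{t+1}$ be the set of vertices $i$ blocked by a constraint whose other vertices lie in $W_t$. These sets decrease with $t$. By induction, if $i\notin W_t$ then every pair $(i,a)$ is $t$-loose. By (F1), it is enough to show that for each $\varepsilon>0$ there is $T$ such that whp $|W_T|<\varepsilon N$ for every solution.

If $|W_T|\ge\varepsilon N$, then two consecutive sets $W\supset W'$ satisfy $|W|=\theta N\ge\varepsilon N$ and $|W\setminus W'|\le N/T$. The vertices of $W'$ are blocked by distinct constraints contained in $W$.

Fix $W$, $W'$ and the spins on $W$. A given constraint lies in $W$ and blocks a given vertex with probability at most

$$K2^{-K}\theta^{K-1}/N\le3\theta^2/(8N).$$

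As $M\le N$, the required constraints exist with probability at most $(3\theta^2/8)^{|W'|}$. Sum over $W$, $W'$ and the spins. Up to an error that vanishes as $T\to\infty$, uniformly in $\theta\ge\varepsilon$, the exponential rate of the sum is at most

$$
\begin{aligned}
H(\theta)+\theta\ln\frac{3\theta^2}4&=\theta\ln\frac{3\theta}4-(1-\theta)\ln(1-\theta)\\
&\le\theta\Big[\ln\frac34-(1-\theta)+\sqrt{1-\theta}\Big]\le-\frac\theta{30}.
\end{aligned}
$$

Here we used $-\ln(1-\theta)\le\theta/\sqrt{1-\theta}$ and $\sqrt z-z\le1/4$. For large $T$ the sum tends to zero. ∎

### 3.3. All overlap matrices occur below the XORSAT threshold

We prove part 1 of Theorem 3. The starting point is the classical idea of satisfying a formula through a matching [18].

By (F3) the incidence matrix has whp a non-zero $M\times M$ minor. So we can choose distinct vertices $i(a)\in\partial a$. Choose also $j(a)\in\partial a\setminus\{i(a)\}$, and make both choices without looking at the signs. Draw an arrow from $i(a)$ to $j(a)$. Each vertex has at most one outgoing arrow. The cycles are therefore disjoint, and by (F1) there are $o(N)$ of them.

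Mark one vertex on each cycle, and also mark each $i(a)$ independently with probability $\zeta$. Let $X$ be the smallest set that contains the marked vertices and obeys the rule

$$j(a)=i(b)\in X\ \text{ and }\ J_a^{j(a)}\ne J_b^{j(a)}\quad\Longrightarrow\quad i(a)\in X .$$

Give each $i(a)\in X$ the spin $J_a^{i(a)}$ in all replicas. By the rule, this satisfies every constraint $a$ for which $i(a)$ or $j(a)$ belongs to $X$.

The arrows of the other constraints form a forest on the complement of $X$. On this forest choose signs $\xi_i$ such that

$$J_a^{i(a)}\xi_{i(a)}=-J_a^{j(a)}\xi_{j(a)}$$

along every arrow. Assign to each tree an arbitrary $\tau\in\{\pm1\}^r$, and give its vertices the columns $\xi_i\tau$. In each replica, one of the two literals on every arrow is true. So all replicas are solutions. A tree with $n$ vertices contributes $(n/N)\tau\tau^{\mathsf T}$ to $Q$.

It remains to bound the sizes. A vertex lies in $X$ only if its forward path first reaches a mark after some number $h$ of steps, with a sign disagreement at each step. The disagreements have probability $2^{-h}$. For fixed $h$, only $o(N)$ vertices lie within distance $h$ of the marks placed on cycles, by (F1). Hence $\mathbb E|X|\le(2\zeta+o(1))N$.

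The expected number of vertices at depth at least $h$ in the forest is at most $(1-\zeta)^hN$. The other vertices of any one tree lie in a ball of radius $h$, which has size $o(N)$.

Letting $\zeta\to0$ and $h\to\infty$ suitably slowly, we find that whp $X$ and all trees have size $o(N)$. The trees can then be shared among the $2^r$ values of $\tau$ in any prescribed proportions, up to $o(1)$. This approximates every point of $\mathcal C_r$. ∎

### 3.4. A gap above the XORSAT threshold

Call a vertex *free* in a solution if no constraint blocks it. The next lemma, proved in Appendix B, holds at every density below the satisfiability threshold.

**Lemma 12.** *For SAT with $\alpha<\alpha_s$ and for each $\theta>0$, there is $n_0$ such that whp one can find $n_0$ solutions with all but $\theta N$ vertices free in at least one of them.*

**Corollary 13.** *SAT is spread for $\alpha<\alpha_s$.*

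*Proof.* Choose $\Delta$ so that whp all but $\theta N$ vertices have degree at most $\Delta$. Colour these vertices with $K\Delta$ colours so that adjacent vertices differ. With Lemma 12, this divides all but $2\theta N$ vertices into $n_0K\Delta$ disjoint sets $I_k$. Each $I_k$ meets every constraint at most once, and all its vertices are free in one solution.

In that solution the spins on $I_k$ can be reset arbitrarily. Fix a solution $\sigma^0$, and let $\sigma^{k,\pm}$ be the solutions obtained by resetting these spins to $\pm\sigma^0$. The vector

$$\sigma^0-\frac12\sum_k(\sigma^{k,+}-\sigma^{k,-})$$

is an affine combination of solutions. It vanishes on every $I_k$ and equals $\sigma^0$ elsewhere, so its squared norm is at most $2\theta N$. ∎

*Proof of part 2 of Theorem 3.* By (F3), the 2-core has a vertex set $\Gamma$ that contains at least $|\Gamma|+cN$ constraints. Choose $\theta$ so that $\theta N$ vertices meet at most $cN/2$ constraints. Choose $\kappa$ from Lemma 1 with $\varepsilon=c/3$. Suppose that alternative (b) of Proposition 9 holds.

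If the $K$ vertices of a constraint lay in $K$ different parts $P_j$, we could choose the coordinates of $u$ to make all its literals false in $\rho^u$. So every constraint avoiding $X$ has two vertices in one part. Counting these constraints in the core gives

$$|\Gamma|+\frac{cN}2\le\sum_j\omega(P_j\cap\Gamma)\le|\Gamma|+\frac{cN}3 .$$

This is impossible, so whp alternative (a) holds. ∎

### 3.5. Summary of the SAT results

Part 2 of Theorem 2 follows from Lemma 11 and Proposition 8 when $\alpha\le1$. For $1<\alpha<\alpha_s$ it follows from Theorem 3. The points $\alpha_{cm}^{(r)}$ thus converge to $\alpha_p$ while staying strictly above it, so they take infinitely many values.

| Density | Entropy of $r$-tuples | Set of overlap matrices |
|---|---|---|
| $\alpha\le\alpha_p$ | concave for every $r$ | asymptotically all of $\mathcal C_r$ |
| $\alpha_p<\alpha<\alpha_x$ | non-concave for some $r$ | asymptotically all of $\mathcal C_r$ |
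| $\alpha_x<\alpha<\alpha_s$ | non-concave for some $r$ | has a gap for some $r$ |

## 4. Outlook

When the number of replicas is unrestricted, the concavity criterion detects exactly the presence of a giant component. Any connection between heterogeneity and clustering must therefore depend on the number of replicas or on the form of their coupling. Our couplings distinguish between replicas and take both signs. The results do not conflict with the predictions of [3] for two attracting replicas, and we have not determined the pair threshold.

The gaps of Theorem 3 are failures of convexity. We do not claim that they disconnect the set of overlap matrices or obstruct algorithms. Even the usual overlap gap property can occur in easy problems [19].

Apart from the case of odd $K$ in XORSAT, the numbers of replicas in our proofs are large and have not been optimized. Theorem 2 shows that SAT needs at least order $\ln(1/\varepsilon)$ replicas at density $\alpha_p+\varepsilon$, and we do not know whether this order suffices. It is also open whether five is the least number that attains $\alpha_p$ for 3-XORSAT, and whether SAT has a gap at $\alpha=\alpha_x$ itself.

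## Appendix A. Two properties of the random hypergraph

*Proof of Lemma 1.* Let $|P|=n=\theta N$. For one constraint,

$$\mathbb E\,\theta^{-(|\partial a\cap P|-1)_+}\le1+\sum_{j\ge2}\binom Kj\theta^j\theta^{1-j}\le1+2^K\theta .$$

By Markov's inequality, $\omega(P)>(1+\varepsilon)n$ has probability at most $e^{2^K\bar\alpha n}\theta^{(1+\varepsilon)n}$. There are at most $(e/\theta)^n$ sets of size $n$. The failure probability is thus at most

$$\sum_{1\le n\le\kappa N}\big[e^{1+2^K\bar\alpha}(n/N)^\varepsilon\big]^n,$$

which tends to zero when $\kappa$ is small. ∎

*Proof of Lemma 2.* We adapt the argument of Łuczak and McDiarmid for graphs [20]. Choose $\alpha'\in(\alpha_p,\alpha)$ with $g(\alpha)-g(\alpha')<\eta/2$. Let $G'$ be the largest component formed by the first $\lfloor\alpha'N\rfloor$ constraints. By (F2), whp $G'\subset G$ and $|G\setminus G'|\le\eta N/2$. A set violating the lemma therefore splits $G'$ into two parts of size at least $\eta N/2$.

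Since $G'$ is connected, a split is determined by the early constraints that it cuts and the sides of their vertices. So at most $\sum_{j\le cN}\binom Mj2^{Kj}$ splits cut at most $cN$ early constraints. The exponential rate of this number tends to zero with $c$.

Each later constraint independently meets both parts with probability at least $\eta^2/4$. For small $c$, a Chernoff bound and a union bound show that whp every such split is cut by more than $cN$ later constraints. ∎

## Appendix B. Free vertices throughout the satisfiable phase

We prove Lemma 12. The idea of trading a short constraint for many constraints of full length is due to Friedgut [21]. It is also used to bound the number of frozen variables in the recent work on the satisfiability threshold [15]. Here we apply it to a cost function that rewards free vertices.

**Comparison of literals and constraints.** For a set $\mathcal M$ of configurations, let $\phi_h(\mathcal M)$ be the probability that no member makes $h$ independent uniform literals all true. Let $\psi_C(\mathcal M)$ be the probability that no member satisfies $C$ independent random constraints. Given $h$ and $\varepsilon>0$, there is $C$ such that

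$$\phi_h(\mathcal M)\le\psi_C(\mathcal M)+\varepsilon\tag{5}$$

for all $\mathcal M$ and all large $N$.

To prove this for $h=1$, we may assume that $\mathcal M$ is non-empty. If $bN$ spins are constant on $\mathcal M$, then $\phi_1=b/2$. A single constraint eliminates all of $\mathcal M$ with probability $2^{-K}\binom{bN}K/\binom NK$. So for large $C$ we have $\psi_C\ge1/2$ whenever $b\ge\varepsilon$, which gives (5). For general $h$, replace the literals one at a time by blocks of constraints. At each step apply the case $h=1$, with error $\varepsilon/h$, to the members of $\mathcal M$ that meet all the other conditions.

**The cost function.** The conclusion of the lemma is preserved when constraints are deleted. We may therefore prove it for a formula $F$ with a Poisson$(\alpha'N)$ number of constraints, where $\alpha<\alpha'<\alpha_s$. Fix $\gamma\in(0,1)$ with $\alpha'+\gamma<\alpha_s$, and put $\varepsilon=\theta/10$. Choose $h$ so that $K-1$ times a Poisson$(K\alpha')$ variable exceeds $h$ with probability at most $\varepsilon$. Take $C$ from (5), and put

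$$n=\lfloor\gamma N/C\rfloor,\qquad n_0=\lceil5C/(\theta\gamma)\rceil .$$

Let $A$ be the event that the conclusion fails for $F$ with this $n_0$. Adding constraints preserves $A$.

Take independent uniform vertices $i_1,i_2,\dots$ and independent additional constraints $b_1,b_2,\dots$. The $(j,t)$-cost of a solution of $F$ is the number of $s\le j$ for which $i_s$ is blocked by a constraint of $F$, plus the number of $s\le t$ for which $b_s$ is violated. Let $V_{j,t}$ be the minimal cost and $\mathcal M_{j,t}$ the set of minimizers. Set $V_{j,t}=0$ if $F$ is unsatisfiable, and define $v(j,t)=\mathbb E[1_AV_{j,t}]$.

If $C$ new constraints eliminate all minimizers, the minimal cost rises. Hence

$$v(j,t+C)-v(j,t)\ge\mathbb E[1_A\psi_C(\mathcal M_{j,t})]-o(1).\tag{6}$$

Here and below the error terms are uniform in $j$ and $t$.

**Rewarding one more vertex.** Let $i=i_{j+1}$, and let $F'$ be $F$ without the constraints containing $i$. Given $i$, the formula $F'$ has the law of $F$ conditioned on $i$ being isolated. So the law of $F'$ has density $N_0/\mathbb EN_0$ with respect to the law of $F$, where $N_0$ counts isolated vertices.

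Since $N_0/N$ converges in probability to a positive constant, the two laws differ by $o(1)$ in total variation. Also $1_A(F')\le1_A(F)$, so these indicators agree whp.

Given $i$, the removed constraints are independent of $F'$. With probability at least $1-\varepsilon$ they have at most $h$ literals on vertices other than $i$. These can be coupled with independent uniform literals, with error probability $o(1)$.

Suppose that some $\sigma\in\mathcal M_{j,t}(F')$ makes all these literals true. Each removed constraint then has at least $K-1\ge2$ true literals and blocks no vertex. So $\sigma$ solves $F$, its set of free vertices is unchanged, and this set contains $i$. It follows that

$$V_{j+1,t}(F)\le V_{j,t}(F')\le V_{j,t}(F).$$

In every case $V_{j+1,t}-V_{j,t}\le1$. Therefore

$$v(j+1,t)-v(j,t)\le\mathbb E[1_A\phi_h(\mathcal M_{j,t})]+\varepsilon\,\mathbb P(A)+o(1).\tag{7}$$

Together, (5)–(7) give $v(j+1,t)\le v(j,t+C)+2\varepsilon\mathbb P(A)+o(1)$. Because $\alpha'+\gamma<\alpha_s$, we have $v(0,Cn)=o(N)$. Iterating $n$ times yields

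$$v(n,0)\le\frac{\theta n}5\,\mathbb P(A)+o(N).\tag{8}$$

**A lower bound on the failure event.** Suppose that $F$ is satisfiable and $A$ holds. Choose solutions one after another, as long as some solution frees more than $N/n_0$ vertices that no earlier choice has freed. This stops after fewer than $n_0$ steps. It leaves a set $R$ of more than $\theta N$ vertices, of which at most $N/n_0$ are free in any one solution. Hence

$$V_{n,0}\ge|R\cap\{i_1,\dots,i_n\}|-N/n_0 .$$

Given $F$, the expectation of the right side is at least $\theta n/2-N/n_0\ge\theta n/4$ for large $N$. So $v(n,0)\ge(\theta n/4)(\mathbb P(A)-o(1))$. Comparison with (8) gives $\mathbb P(A)\to0$. ∎
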